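# The Approximability of Minimum-Power $k$-Connectivity: A Tight Factor 3 for Two Power Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wireless network a node pays only for its most expensive incident edge, and the total payment is the power of the network. We study how well minimum power can be approximated in undirected networks that must be $k$-node-connected (MP$k$-CS), or must have $k$ internally disjoint paths from every node to a root (MP$k$-IS).

We prove that for every $\varepsilon>0$ and every sufficiently large fixed $k$, both problems are NP-hard to approximate within $3-\varepsilon$, even with costs in $\{0,1\}$. This is tight when the costs take two values: we give ratio $3$ for MP$k$-IS with arbitrary $k$, and ratio $3+\varepsilon$ for MP$k$-CS with fixed $k$. For general costs we obtain ratio $3.62$, again for MP$k$-IS with arbitrary $k$ and for MP$k$-CS with fixed $k$. We also show that raising the connectivity by one has approximation threshold $2$ as the fixed value of $k$ grows. In particular, the ratio $2$ of Kortsarz, Mirrokni, Nutov and Tsanko for rooted augmentation cannot be replaced by a smaller constant unless P=NP.

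## 1 Introduction

### 1.1 Motivation

A station that transmits at a given power reaches all stations in its range at once. The energy that a network needs to survive node failures is therefore not a sum of link costs. The standard approach to this objective, followed in [11, 14], has two phases. The first buys enough neighbors for every node, and the second completes the result to a $k$-connected graph.

The first phase is now well understood: it admits ratio $2$, which is optimal under the Unique Games Conjecture [2]. This leaves the question for which that phase was introduced. How well can fault-tolerant connectivity itself be approximated? Must the losses of the two phases accumulate, or could one algorithm achieve ratio $2$ for both together? We show that they do accumulate. For stations with two power levels, a model studied in its own right (cf. [12]), we determine the exact amount.

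### 1.2 Notation and basic definitions

Graphs are simple and undirected unless we say otherwise. The input is a graph $\mathcal G=(V,\mathcal E)$ with $n\ge2$ nodes and nonnegative integer edge costs $c$. For $F\subseteq\mathcal E$, let $p_F(v)$ be the largest cost of an edge of $F$ at $v$, or $0$ if there is none. The *power* of $F$ is $p(F)=\sum_v p_F(v)$. We identify $F$ with the graph $(V,F)$, and call it a *$k$-cover* if all its degrees are at least $k$. Edges of cost zero are *free*. We write $a^+=\max\{a,0\}$ for a number $a$.

A *separation* of a graph is a partition $(X,S,Y)$ of its nodes, possibly with empty parts, such that no edge joins $X$ to $Y$. Its *order* is $|S|$. A graph is *$k$-connected* if it has more than $k$ nodes and no separation of order less than $k$ with $X,Y\ne\emptyset$. It is *$k$-inconnected to $s$* if every node $v\ne s$ has $k$ internally disjoint paths to $s$. Such a graph is a $k$-cover, and it has no separation of order less than $k$ with $X\neq\emptyset$ and $s\in Y$.

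### 1.3 Problem Formulation

**Min-Power $k$-Connected Subgraph** (MP$k$-CS):
*Instance:* A graph $\mathcal G$ with costs $c$, and an integer $k\ge1$.
*Objective:* Minimize $p(F)$ over the $k$-connected $F\subseteq\mathcal E$.

**Min-Power $k$-Inconnected Subgraph** (MP$k$-IS):
*Instance:* A graph $\mathcal G$ with costs $c$, a root $s$, and an integer $k\ge1$.
*Objective:* Minimize $p(F)$ over the $F\subseteq\mathcal E$ that are $k$-inconnected to $s$.

An instance has *two levels* if $c$ takes at most two values. It is an *augmentation instance* if the free edges already meet the requirement with $k-1$ in place of $k$. We assume that instances are feasible and denote the optimum by $\mathsf{opt}$.

### 1.4 Previous work

**Previous results on degree problems:** For a min-power $k$-cover, the ratio $O(\log^4 n)$ of Hajiaghayi et al. [11] was lowered to $O(\log n)$ by Kortsarz, Mirrokni, Nutov and Tsanko [14], and to $O(\log k)$ by Cohen and Nutov [6]. Belgi and Nutov [2] recently obtained ratio $2$. For general degree requirements they also proved a matching lower bound under the Unique Games Conjecture.

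**Previous results on connectivity problems:** By [11] and [2], ratio $\alpha$ for the min-cost $k$-connected subgraph problem gives ratio $2\alpha+2$ for MP$k$-CS. One may take $\alpha=23$ for all $k$ [3], and $\alpha=4+\varepsilon$ for fixed $k$ [18]. The resulting ratios are $48$ and $10+\varepsilon$. Better bounds are known for small $k$, for example $3$ for $k=2$ and $4$ for $k=3$ [17]; see also [20, Appendix A].

For MP$k$-IS, the reduction of Lando and Nutov [15] together with [2] gives ratio $6$. The sharper completion step of [20, Lemma A.2] lowers this to $4$. Augmentation instances of MP$k$-IS admit ratio $2$ [14, Lemma 4.2].

MP$k$-CS is APX-hard [11]. For neither problem are we aware of a lower bound above $2$, or of an upper bound that is below $4$ and independent of $k$.

### 1.5 Our Contribution

**Theorem 1.1** *For every $\varepsilon>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, MP$k$-CS and MP$k$-IS with costs in $\{0,1\}$ are NP-hard to approximate within $3-\varepsilon$. On augmentation instances they are NP-hard to approximate within $2-\varepsilon$.*

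**Theorem 1.2** *MP$k$-IS, with $k$ part of the input, admits ratio $3$ on instances with two levels, and ratio $3.62$ on all instances.*

**Theorem 1.3** *For every fixed $k$ and $\varepsilon>0$, MP$k$-CS admits ratio $2+\varepsilon$ on augmentation instances, ratio $3+\varepsilon$ on instances with two levels, and ratio $3.62$ on all instances.*

All the algorithms are deterministic. Assume P≠NP, and consider the infimum of the constants that are achievable for every fixed $k$. Together with [14, Lemma 4.2], the theorems give the following values for both problems.

| Instances | Threshold |
|---|---|
| Augmentation, any costs | exactly $2$ |
| Two levels | exactly $3$ |
| General | between $3$ and $3.62$ |

**Remark** We do not determine the threshold for general costs. The exponent of the running time in Theorem 1.3 grows very quickly with $k$ and $1/\varepsilon$, and that theorem says nothing about unbounded $k$.

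### 1.6 Min-power versus min-cost

It was observed in [14] that the power and cost versions of $k$-connectivity are closely related with respect to approximation. Theorem 1.1 shows that, for the rooted problem, their thresholds differ. Its min-cost version admits ratio $2$ [9, 13], and so does the min-power degree problem [2]. Unless P=NP, MP$k$-IS is strictly harder to approximate than both.

### 1.7 Techniques used

In the lower bound, a clique of $k$ nodes needs a perfect matching to the rest of the network, and this matching encodes a choice of labels. With consistent labels, one unit of power pays for the clique ends of the matching edges. The other ends are shared by many cliques, and some additional degree requirements are met at almost no cost. With inconsistent labels, the other ends cost a second unit and the degree requirements cost a third.

The algorithms keep the two phases but change the goal of the first. We seek a cover $I$ for which $p(I\cup E^*)$ is small, where $E^*$ is the unknown optimum. A $2$-approximate cover only guarantees $3p(E^*)$. We construct a polynomial list of covers such that, for every $E^*$, some member achieves $2.62\,p(E^*)$.

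To pass from rooted to spanning connectivity we prove a structural lemma. Every $k$-connected graph either has $k$ nodes that can be connected to each other cheaply, or has a piece of bounded size in whose presence the two connectivity notions coincide.

Sections 2, 3 and 4 prove the three theorems in order.

## 2 Proof of Theorem 1.1

A *Label Cover* instance consists of a bipartite multigraph with sides $U,W$ and edge set $\mathcal K$, and a map $\pi_e:[r]\to[r]$ for every edge. A labeling $\lambda:U\cup W\to[r]$ satisfies $e=uw$ if $\pi_e(\lambda(u))=\lambda(w)$.

We use the following consequence of the PCP theorem and parallel repetition [1, 19]; see [8] for the degree bound. For every $\delta>0$ there are constants $r,\Delta$ such that, on instances of maximum degree $\Delta$, it is NP-hard to distinguish between:

- YES: some labeling satisfies all edges;
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

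Fix an integer $d\ge2$, and put $L=d^2$ and $\delta=1/L^2$.

### 2.1 Threads

We first arrange the instance in layers, as in the multilayered PCP of [7]. A *thread* is an element $\omega$ of $\Omega=\mathcal K^L\times[d]$. Let its edges be $e_j=u_jw_j$ for $j\in[L]$. Its *query* at position $j$ is
$$q_j(\omega)=(j;\,w_1,\dots,w_{j-1},u_j,\dots,u_L).$$
For a query $q$, let $\Omega_q$ be the set of threads that have it. Then $|\Omega_q|$ is a positive multiple of $d$ and is at most $g=d\Delta^L$. Also $\sum_q|\Omega_q|=L|\Omega|$.

An *answer* is an element of $\Sigma=[r]^L$. Let $\pi_{\omega,j}:\Sigma\to\Sigma$ apply $\pi_{e_j}$ to coordinate $j$ and leave the other coordinates unchanged. A *trail* of $\omega$ is a sequence $\sigma_1,\dots,\sigma_L$ with $\sigma_{j+1}=\pi_{\omega,j}(\sigma_j)$. It gives the answer $\sigma_j$ to $q_j(\omega)$.

In a YES instance, a satisfying labeling defines an answer $\alpha(q)$ to every query, and these answers form a trail of every thread. In a NO instance, the threads cannot agree.

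**Lemma 2.1** *In a NO instance, choose any trail for each thread. Let $\nu_q$ be the largest number of threads of $\Omega_q$ that give the same answer to $q$. Then $\sum_q\nu_q\le2|\Omega|$.*

**Proof:** Fix a most frequent answer $\alpha(q)$ for each query. Let $h(\omega)$ be the number of positions at which the trail of $\omega$ agrees with $\alpha$. Then $\sum_q\nu_q=\sum_\omega h(\omega)$.

Suppose that the trail agrees with $\alpha$ at positions $j<j'$. Then $\pi_{e_j}$ maps coordinate $j$ of $\alpha(q_j(\omega))$ to coordinate $j$ of $\alpha(q_{j'}(\omega))$. Once the edges other than $e_j$ are fixed, the first of these labels depends only on $u_j$ and the second only on $w_j$. So for a uniformly random thread this event has probability at most $\delta$. Since $h\le1+\binom h2$, the mean of $h$ is at most $1+\binom L2\delta\le2$. □

### 2.2 The network

Put $\Lambda=g^{|\Sigma|}$, $m=d\Lambda\cdot g!$, and $N=mL|\Omega|$. Let $k$ be any constant with
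$$k\ge k_0=L(m+1)|\Sigma|+L\Lambda+m+g+1.$$

**Hubs.** For each query $q$, list $m$ orderings of $\Omega_q$ so that all orderings appear equally often. Cut each ordering into consecutive *blocks* of size $d$. Create a *hub* $h(q,i,B,\sigma)$ for every $i\in[m]$, every block $B$ of the $i$th ordering, and every $\sigma\in\Sigma$.

**Checkers.** For each query $q$ and each function $\phi:\Sigma\to\Omega_q$, create a *checker* $y(q,\phi)$. A query has at most $\Lambda$ checkers. Their role resembles that of the partition systems in [8].

**States.** For each thread $\omega$ we define an auxiliary acyclic digraph with exactly $k+1$ vertices, called *states*. They are:

- *start* and *finish*;
- the triples $(j,i,\sigma)$ with $j\in[L]$, $0\le i\le m$ and $\sigma\in\Sigma$;
- one state for each checker of each query of $\omega$;
- as many isolated states as are needed to reach $k+1$.

The arcs of cost $0$ are
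$$\text{start}\to(1,0,\sigma),\qquad (j,m,\sigma)\to(j+1,0,\pi_{\omega,j}(\sigma))\ \ (j<L),\qquad (L,m,\sigma)\to\text{finish}.$$
For $0\le i<m$, there is an arc of cost $1$ from $(j,i,\sigma)$ to $(j,i+1,\sigma)$. There is also an arc of cost $1$ from $(j,i,\sigma)$ to the state of every checker $y(q_j(\omega),\phi)$ with $\phi(\sigma)=\omega$. No arc leaves a checker state. Hence the start–finish paths correspond exactly to the trails of $\omega$.

**Tails and heads.** We use the standard encoding of paths by perfect matchings. Each state $z\ne\text{finish}$ of $\omega$ gets a new node $a_z$, its *tail*. These $k$ tails form a clique $Q_\omega$ of free edges. Each state $z\ne\text{start}$ gets a *head* $b_z$:

- if $z=(j,i,\sigma)$ with $i\ge1$, then $b_z$ is the hub $h(q_j(\omega),i,B,\sigma)$ with $\omega\in B$;
- if $z$ is the state of a checker, then $b_z$ is that checker;
- otherwise $b_z$ is a new node.

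The $k$ heads of one thread are distinct. Add a free edge $a_zb_z$ for every state other than start and finish. For every arc $zz'$, add the edge $a_zb_{z'}$ with the cost of the arc.

**Backbone.** Join each checker $y(q,\phi)$ by free edges to $k-m-|\Omega_q|\ge1$ new nodes of its own. It also has one free edge to each thread of $\Omega_q$, so it has exactly $k-m$ free edges. The *backbone* is a clique of free edges. It consists of these new nodes, all heads that are not checkers, and $k+1$ further nodes. One of the further nodes is the root $s$.

The network is simple, has costs in $\{0,1\}$, and has polynomial size.

### 2.3 The gap

**Lemma 2.2** *In a YES instance there is a $k$-connected subgraph of power at most $(1+2/d)N$.*

**Proof:** Select the following nodes:

- for each thread $\omega$, the tails of its states $(j,i,\alpha(q_j(\omega)))$ with $i<m$, which are $N$ nodes in total;
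- the hubs $h(q,i,B,\alpha(q))$, which are $N/d$ nodes;
- all checkers, which are at most $L|\Omega|\Lambda\le N/d$ nodes.

Take all free edges and all edges between selected nodes. The power is at most $(1+2/d)N$.

Fix a thread $\omega$ and consider the start–finish path given by $\alpha$. The edges of its arcs have been taken. Together with the edges $a_zb_z$ of the states off the path, they match $Q_\omega$ to the heads of $\omega$. Extend each matching edge that ends at a checker to one of that checker's own backbone nodes. This gives $k$ disjoint paths from $Q_\omega$ to the backbone.

A checker $y(q,\phi)$ has $m$ taken edges of cost $1$ to the thread $\phi(\alpha(q))$. So its degree is at least $k$.

Now delete fewer than $k$ nodes. The backbone remains a nonempty clique. Each clique $Q_\omega$ keeps one of its $k$ paths, so all its remaining nodes reach the backbone. Each remaining checker keeps a neighbor, which is a tail or a backbone node. Hence the graph remains connected. □

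**Lemma 2.3** *In a NO instance, every subgraph $G$ that is $k$-inconnected to $s$ has power at least $(3-3/d)N$.*

**Proof:** Let $\emptyset\ne X\subseteq Q_\omega$. The set $Q_\omega\setminus X$, together with the heads adjacent to $X$ in $G$, separates $X$ from $s$. Hence at least $|X|$ heads are adjacent to $X$. By Hall's theorem, $G$ matches all tails of $\omega$ to heads of $\omega$.

The tail of start is matched along an arc to some $b_z$. If $z\ne\text{finish}$, then $a_z$ cannot be matched to $b_z$, so it too is matched along an arc. Since the digraph is acyclic, continuing in this way gives a start–finish path all of whose edges lie in $G$. Fix such a path for each thread, and apply Lemma 2.1 to the resulting trails. We count three disjoint sets of nodes of power $1$.

*Tails on the paths.* The paths have $N$ arcs of cost $1$ in total, and their tails are distinct.

*Hubs.* Each of these $N$ arcs uses a hub. Two of them use the same hub only if their threads lie in the same block and give the same answer to its query. For $\omega\in\Omega_q$, the fraction of orderings in which the block of $\omega$ contains another thread with the same answer is at most
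$$(d-1)\frac{\nu_q-1}{|\Omega_q|-1}\le\frac{d\nu_q}{|\Omega_q|}.$$
So at most $md\sum_q\nu_q\le2md|\Omega|=2N/d$ of the arcs share their hub. At least $(1-2/d)N$ hubs therefore have power $1$.

*Tails off the paths.* Fix a query $q$, at position $j$. For $\omega\in\Omega_q$ and $\sigma\in\Sigma$, let $t(\omega,\sigma)$ be the number of $i<m$ such that the tail of the state $(j,i,\sigma)$ of $\omega$ has power $1$. Put $\mu(\sigma)=\min_{\omega\in\Omega_q}t(\omega,\sigma)$, and let $\phi(\sigma)$ be a thread that attains this minimum.

The checker $y(q,\phi)$ has degree at least $k$ in $G$, so it has at least $m$ edges of cost $1$. It follows that $\sum_\sigma\mu(\sigma)\ge m$. For each $\sigma$, at least $|\Omega_q|-\nu_q$ threads give $q$ an answer other than $\sigma$. Each of these threads has at least $\mu(\sigma)$ tails of power $1$ at states $(j,i,\sigma)$, and none of these states is on its path. Summing over $\sigma$ and $q$, the number of tails of power $1$ off the paths is at least
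$$\sum_q m(|\Omega_q|-\nu_q)\ge(1-2/L)N\ge(1-1/d)N.$$

The three counts add up to $(3-3/d)N$. □

A $k$-connected graph is $k$-inconnected to $s$. So both problems have the gap $(3-3/d)/(1+2/d)$, which tends to $3$ as $d$ grows.

For the second statement of the theorem, omit the checkers and their own backbone nodes, and replace the checker states by isolated states. Each $Q_\omega$ then has $k-1$ disjoint free edges $a_zb_z$ to the backbone. Thus the free edges form a $(k-1)$-connected graph. The proof of Lemma 2.2 gives power at most $(1+1/d)N$. The first two counts of Lemma 2.3 give power at least $(2-2/d)N$. This gap tends to $2$, and Theorem 1.1 follows.

## 3 Proof of Theorem 1.2

Let $\rho=34/21$. We only use that $\rho$ is rational, $\rho^2\ge\rho+1$ and $\rho<2$.

Suppose that the costs take two values. Subtracting the smaller value from every cost lowers the power of all feasible solutions by the same nonnegative amount. So an approximation ratio for the new instance is also one for the original instance. After scaling, we may assume that an instance with two levels has costs in $\{0,1\}$.

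The first lemma describes the completion phase. It appears as [20, Lemma A.2] and rests on a degree bound of Lando and Nutov [15]. The second lemma is the new ingredient.

**Lemma 3.1** *Given a $(k-1)$-cover $I$, one can compute in polynomial time $J\supseteq I$ that is $k$-inconnected to $s$ and satisfies*
$$p(J)\le p(I\cup F)+p(F)$$
*for every $F$ such that $I\cup F$ is $k$-inconnected to $s$.*

**Lemma 3.2** *One can compute in polynomial time a list of $k$-covers such that, for every $k$-cover $E^*$, some $I$ in the list has $p(I\cup E^*)\le(1+\rho)p(E^*)$. If the costs are in $\{0,1\}$, one can compute a single $k$-cover $I$ with $p(I\cup E^*)\le2p(E^*)$ for every $k$-cover $E^*$.*

The algorithm completes each cover in the list by Lemma 3.1 and returns the best result. Taking $F=E^*$ to be an optimal solution gives ratio $2+\rho<3.62$, and ratio $3$ for two levels. It remains to prove the two lemmas.

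### 3.1 Proof of Lemma 3.1

Replace every edge by two opposite arcs. An arc $vu$ has weight $0$ if its edge is in $I$, and weight $c(vu)+(c(vu)-p_I(v))^+$ otherwise. By Frank and Tardos [9], a minimum-weight subdigraph with $k$ internally disjoint paths from every node to $s$ can be found in polynomial time. Let $J$ be the union of $I$ and its underlying edges. The weight of an arc pays for the increase of power at both of its ends. So $p(J)$ is at most $p(I)$ plus the minimum weight.

Let $A$ be an inclusion-minimal set of arcs of $F\setminus I$ that is feasible together with the arcs of $I$. We claim that at most one arc of $A$ leaves each node. The weight of $A$ is then at most
$$\sum_v\big(p_F(v)+(p_F(v)-p_I(v))^+\big)=p(F)+p(I\cup F)-p(I),$$
which proves the lemma.

For $\emptyset\ne X\subseteq X'\subseteq V-s$, let $\gamma(X,X')$ be $|X'\setminus X|$ plus the number of arcs of $A$ and $I$ from $X$ to $V\setminus X'$. By Menger's theorem, feasibility means that $\gamma\ge k$ on all such pairs. The function $\gamma$ is submodular under componentwise union and intersection.

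Suppose that two arcs of $A$ leave $v$. By minimality, each is counted by a pair with $\gamma=k$. The intersection $(Z,Z')$ of these two pairs counts both arcs, and by submodularity $\gamma(Z,Z')=k$. If $Z\ne\{v\}$, then $\gamma(Z-v,Z')\le k-1$. If $Z=\{v\}$, then $\gamma(Z,Z')$ is at least the outdegree of $v$, which is at least $k+1$. Both cases are impossible. □

### 3.2 Proof of Lemma 3.2 for costs in $\{0,1\}$

Let $d_0(v)$ be the number of free edges at $v$, and let $B=\{v:d_0(v)<k\}$. Minimize $\sum_{u\notin B}x_u$ over $x\in[0,1]^V$, subject to $x_u=1$ for $u\in B$ and
$$\sum_{u:\,c(vu)=1}x_u\ge k-d_0(v)\qquad(v\in B).$$
The nodes of power $1$ in a $k$-cover $E^*$ include $B$ and give a feasible point. So the optimum of this program is at most $p(E^*)-|B|$.

An optimal vertex has at most $|B|$ fractional coordinates. Hence its support $T$ outside $B$ has $|T|\le p(E^*)$. Let $I$ consist of the free edges and all edges inside $B\cup T$. Then $I$ is a $k$-cover, and $p(I\cup E^*)\le p(E^*)+|T|\le2p(E^*)$. □

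### 3.3 Proof of Lemma 3.2 for general costs

We use the relaxation of [2]. A *level* is $0$ or an edge cost. There is a variable $y_{vt}\ge0$ for each node $v$ and level $t$, and a variable $z_{vtu}$ for each neighbor $u$ of $v$ with $c(vu)\le t$. Write $x_v(a)=\sum_{t\ge a}y_{vt}$. The polytope $\mathcal P$ is defined by
$$\sum_ty_{vt}=1,\qquad 0\le z_{vtu}\le y_{vt},\qquad \sum_uz_{vtu}=k\,y_{vt},\qquad \sum_tz_{vtu}\le x_u(c(vu)).$$
Each $k$-cover $E^*$ gives a point of $\mathcal P$ in which $y_{vt}=1$ for $t=p_{E^*}(v)$. For a $k$-cover $I$, define the linear function
$$\Phi_I(y)=\sum_{v,t}y_{vt}\big((p_I(v)-t)^+-\rho t\big).$$
At the point of $E^*$, its value is $p(I\cup E^*)-(1+\rho)p(E^*)$.

**Lemma 3.3** *Given a rational point $(y,z)\in\mathcal P$, one can find in polynomial time a $k$-cover $I$ with $\Phi_I(y)\le0$.*

Lemma 3.2 follows by the ellipsoid method, used as in [5]. Add to $\mathcal P$ the inequalities $\Phi_I(y)\ge1/21$ for all $k$-covers $I$. They have polynomial encoding length. Lemma 3.3 shows that the resulting polytope is empty, and it supplies a separation oracle.

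The ellipsoid method [10] establishes emptiness after polynomially many oracle calls. Our list consists of the covers returned in these calls. The same run is valid when only their inequalities are added to $\mathcal P$, so that polytope is also empty. Thus, at the point of any $E^*$, some listed $I$ has $\Phi_I<1/21$. Since $21\Phi_I$ is an integer at this point, $\Phi_I\le0$, as required.

**Proof of Lemma 3.3:** Let $w_v$ be the $k$th smallest cost of an edge at $v$. The constraints force $y_{vt}=0$ for $t<w_v$.

*Rounding.* For each $v$, divide $[0,1]$ into intervals of lengths $y_{vt}$, in increasing order of $t$. Let $b_v(\theta)$ be the level whose interval contains $\theta$. Choose $\theta_v$ independently for all nodes, with
$$\Pr[\theta_v>\theta]=\min\{1,\rho(1-\theta)/\theta\}\qquad(0<\theta\le1),$$
and put $q_v=b_v(\theta_v)\ge w_v$. The density of $\theta_v$ is $\rho/\theta^2$ on $[\rho/(1+\rho),1]$. Since $\rho^2\ge\rho+1$, we have $\theta_v\ge1/\rho$, and the density is at most $\rho^3$. Moreover, for $a>0$,
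$$\Pr[q_v\ge a]=\min\Big\{1,\frac{\rho x_v(a)}{1-x_v(a)}\Big\}\ge\min\{1,\rho x_v(a)\}.\tag{1}$$

*Repair.* Call an edge $vu$ *active* if $c(vu)\le\min\{q_v,q_u\}$. Let $D_v$ be the amount by which the active degree of $v$ falls short of $k$. Let $I$ consist of the active edges and, for each $v$, of $D_v$ inactive edges among its $k$ cheapest. Then $I$ is a $k$-cover. An edge added for $v$ costs at most $w_v\le q_v$, so it can raise only the power of its other end, and by at most $w_v$. Therefore
$$\Phi_I(y)\le\Psi:=\sum_v\Big(\sum_ty_{vt}\big((q_v-t)^+-\rho t\big)+w_vD_v\Big).$$
By (1), and since $x_v(a)=1$ for $a\le w_v$,
$$\mathbb E\sum_ty_{vt}(q_v-t)^+=\int_0^\infty\Pr[q_v\ge a]\,(1-x_v(a))\,da\le\rho\int_{w_v}^\infty x_v(a)\,da=\rho\sum_tt\,y_{vt}-\rho w_v.$$
So $\mathbb E\Psi\le0$ will follow once we show that $\mathbb ED_v\le\rho$.

*The shortage.* We adapt the charging argument of [2, Lemma 7] to our distribution. Fix $v$. For $\theta$ in the interval of level $t$, put $r_u(\theta)=z_{vtu}/y_{vt}$, and put $r_u(\theta)=0$ if $c(vu)>t$. Then
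$$0\le r_u\le1,\qquad \sum_ur_u(\theta)=k,\qquad \int_0^1r_u\le x_u(c(vu)).$$

Call $u$ *sure* if $\int_0^1r_u\ge1/\rho$. In that case $q_u\ge c(vu)$ by (1). Also $r_u(\theta)>0$ for some $\theta<1/\rho$, because $1-1/\rho<1/\rho$. Hence $q_v\ge c(vu)$, and the edge to a sure neighbor is always active.

Let $d$ be $k$ minus the number of sure neighbors. If $d\le0$, then $D_v=0$. Otherwise consider only the remaining neighbors, and lower their functions $r_u$ so that they sum to exactly $d$ at every $\theta$.

Give each remaining neighbor $u$ a random time $T_u$. It has density $\rho r_u$ on $[0,1]$ and equals $\infty$ with the remaining probability. By (1), we can couple $T_u$ with $q_u$ so that $T_u<\infty$ implies $q_u\ge c(vu)$. The times are independent of each other and of $\theta_v$. Put
$$Z(\theta)=\big(d-|\{u:T_u<\theta\}|\big)^+.$$
If $T_u<\theta_v$, then $vu$ is active. Thus $D_v\le Z(\theta_v)$.

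The finite times are almost surely distinct, so $\sum_{u:T_u<\infty}Z(T_u)\le d+(d-1)+\dots+1$. Conditioning on $T_u=\theta$ only removes $u$ from the count that defines $Z(\theta)$. Hence $\mathbb E[Z(\theta)\mid T_u=\theta]\ge\mathbb EZ(\theta)$, and taking expectations gives
$$\rho d\int_0^1\mathbb EZ(\theta)\,d\theta\le\frac{d(d+1)}2.$$
On the other hand, $\mathbb EZ(\theta)\ge d(1-\rho\theta)$. So the integral of $\mathbb EZ$ over $[0,1/\rho]$ is at least $d/(2\rho)$, and its integral over $[1/\rho,1]$ is at most $1/(2\rho)$. The bound on the density of $\theta_v$ now gives
$$\mathbb ED_v\le\rho^3\cdot\frac1{2\rho}<\rho.$$

*Derandomization.* Given $q_v$, the active degree of $v$ is a sum of independent indicators, and its distribution can be computed by dynamic programming. This remains true after some of the $q_u$ have been fixed. So the method of conditional expectations finds $q$ with $\Psi\le0$ in polynomial time. □

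## 4 Proof of Theorem 1.3

For fixed $k$, Lemma 3.1 has a spanning version with almost no loss.

**Lemma 4.1** *Fix $k$ and $\varepsilon>0$. Given a $(k-1)$-cover $I$, one can compute in polynomial time a $k$-connected $J$ such that $p(J)\le p(I\cup E^*)+(1+\varepsilon)p(E^*)$ for every $k$-connected $E^*\subseteq\mathcal E$.*

Theorem 1.3 follows. In an augmentation instance, take $I$ to be the set of free edges, which gives ratio $2+\varepsilon$. Otherwise use the covers of Lemma 3.2. This gives $3+\varepsilon$ for two levels, and $2+\rho+\varepsilon$ in general. The last quantity is below $3.62$ for $\varepsilon=10^{-4}$.

Lemma 4.1 rests on the following statement, in which $\Gamma(A)$ is the set of nodes outside $A$ that have a neighbor in $A$ in the graph $H$.

**Lemma 4.2** *For every $k$ and $\eta>0$ there is $M$ such that every $k$-connected graph $H$ on $V$, with edge weights $\ell\ge0$, has one of the following:*

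*(a) A set $R$ of $k$ nodes in which every two nonadjacent nodes are joined by $k$ internally disjoint paths of total weight at most $\eta\,\ell(H)$.*

*(b) A set $A$ with $|A\cup\Gamma(A)|\le M$ and a node $s\in A$ with this property: every graph on $V$ that is $k$-inconnected to $s$, and has the same edges meeting $A$ as $H$, is $k$-connected.*

**Proof of Lemma 4.1:** Let $F\subseteq E^*\setminus I$ be inclusion-minimal such that $H=I\cup F$ is $k$-connected. Mader's theorem [16] states that in a $k$-connected graph, a cycle of edges each of which is needed for $k$-connectivity contains a node of degree $k$. Every node on a cycle of $F$ would have degree at least $k+1$ in $H$. So $F$ is a forest. Rooting its trees and charging each edge to its child end gives $c(F)\le p(F)\le p(E^*)$.

Apply Lemma 4.2 with $\eta=\varepsilon/k^2$, where $\ell=c$ on $F$ and $\ell=0$ on $I$. The algorithm tries all possibilities for the data described below, and returns the best $k$-connected graph it finds. The data have constant size, so there are polynomially many possibilities.

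In case (b), the data are $A$, $s$, and the edges of $H$ that meet $A$. Add these edges to $I$, and delete all other edges meeting $A$ from the input. Lemma 3.1 returns a graph of power at most $p(I\cup F)+p(F)$, and this graph is $k$-connected by (b).

In case (a), the data are $R$ and the edges of $H$ inside $R$. Add these edges to $I$. Also add a new root, joined to $R$ by $k$ free edges that are placed in $I$. With this root, $H$ is still $k$-connected. Apply Lemma 3.1 and then remove the root. The resulting graph has power at most $p(I\cup F)+p(F)$. After any deletion of fewer than $k$ nodes from it, every remaining node can reach a remaining node of $R$.

For each pair of $R$ that is nonadjacent in $H$, now add $k$ internally disjoint paths of minimum cost, treating the edges of $I$ as free. These paths are found by a min-cost flow computation. The remaining nodes of $R$ then stay connected to each other after any such deletion, so the graph is $k$-connected. An added edge raises the power by at most twice its cost. Hence the power grows by at most $2\binom k2\eta\,c(F)\le\varepsilon p(E^*)$. □

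It remains to prove Lemma 4.2. If $k=1$ or $\ell(H)=0$, then (a) holds. If $|V|\le M$, then (b) holds with $A=V$. So assume that $k\ge2$, that $\ell(H)=1$, and that $|V|$ is large in terms of $k$ and $\eta$. For $P\subseteq V$, let $H_P$ be the graph on $P\cup\Gamma(P)$ formed by the edges of $H$ that meet $P$.

### 4.1 A large set with no expensive pair

Call two nonadjacent nodes of $P$ an *expensive pair of $P$* if $H_P$ has $k$ internally disjoint paths between them, but every such system of paths has weight more than $\eta$. Put $K=\lceil 2k+1+12k/\eta\rceil$.

**Lemma 4.3** *If $P$ has an expensive pair, then $H_P$ has a separation $(X,S,Y)$ of order at most $K$ such that $\ell(H_{X\cap P})$ and $\ell(H_{Y\cap P})$ are both at most $\ell(H_P)-\eta/(6k)$.*

**Proof:** Let $u,v$ be the pair. Replace each node $w$ of $H_P$ by an arc $w^{\rm in}w^{\rm out}$ of weight $0$. Replace each edge $ab$ by the arcs $a^{\rm out}b^{\rm in}$ and $b^{\rm out}a^{\rm in}$, each of weight $\ell(ab)$. All capacities are $1$.

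Let $j\le k$ be the largest integer such that some $j$ internally disjoint $uv$-paths of $H_P$ have total weight at most $j\eta/k$. Then $0\le j<k$. Regard these paths as a flow from $u^{\rm out}$ to $v^{\rm in}$. In the residual digraph, give the reversed arcs weight $0$. The distance $\lambda$ from $u^{\rm out}$ to $v^{\rm in}$ is finite because $k$ paths exist. By the choice of $j$, we have $\lambda>\eta/k$.

For $r\in[\lambda/3,2\lambda/3]$, let $Z$ be the set of vertices at residual distance at most $r$ from $u^{\rm out}$. No flow arc enters $Z$, so exactly $j$ flow arcs leave it. Any other arc leaves $Z$ for a set of radii whose measure is at most the weight of that arc. The total weight of the arcs is at most $2$. So we can fix $r$ such that at most $j+6/\lambda\le k+6k/\eta$ arcs leave $Z$.

Let $S$ consist of $u$ and of every node that has a copy at an end of a leaving arc. Then $|S|\le K$.

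The two copies of a node $w\notin S$ lie on the same side of $Z$. Indeed, the arc $w^{\rm in}w^{\rm out}$ does not leave $Z$. Conversely, suppose that $w^{\rm out}\in Z$. If $w^{\rm in}w^{\rm out}$ carries flow, then its reversal puts $w^{\rm in}$ in $Z$. If it does not, then it is the only residual arc entering $w^{\rm out}$, and again $w^{\rm in}\in Z$.

Let $X$ be the set of nodes outside $S$ whose copies lie in $Z$, and let $Y$ be the set of the other nodes outside $S$. An edge between $X$ and $Y$ would give a leaving arc. So $(X,S,Y)$ is a separation.

A shortest residual path from $u^{\rm out}$ to $v^{\rm in}$ leaves $Z$ exactly once, by an arc that is not reversed. The part of the path up to and including this arc has weight at least $\lambda/3$, and its edges do not meet $Y$. The part that starts with this arc has weight at least $\lambda/3$, and its edges do not meet $X$. Each edge gives only two arcs. Hence each of $H_{X\cap P}$ and $H_{Y\cap P}$ misses edges of $H_P$ of weight at least $\lambda/6$. □

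Start with $P=V$. While $P$ has an expensive pair, apply Lemma 4.3 and replace $P$ by the larger of $X\cap P$ and $Y\cap P$. There are at most $t=\lceil6k/\eta\rceil$ steps, and each adds at most $K$ nodes to $\Gamma(P)$. The final set has no expensive pair and satisfies
$$|\Gamma(P)|\le b:=tK,\qquad |P|\ge2^{-t}|V|-K.$$
Since $P$ has no expensive pair, (a) holds unless the following is true, and we assume it from now on.

$(*)$ *Among any $k$ nodes of $P$, some two are nonadjacent and are not joined by $k$ internally disjoint paths in $H_P$.*

### 4.2 A piece of bounded size

Put $f=k(k+1)^{3^b}$. As $|V|$ is large, $|P|\ge f$. Let $A$ be a smallest subset of $P$ with $|A|\ge f$ and $|\Gamma(A)|\le b$. The *trace* of a separation of $H_A$ is the ordered partition that it induces on $\Gamma(A)$. There are at most $3^b$ traces.

**Lemma 4.4** $|A|\le3^b(4f+5k)+k\,2^{3^b}$.

**Proof:** Call a separation $(X,S,Y)$ of $H_A$ *small* if $|S|<k$ and both $X$ and $Y$ meet $A$. Let $(X,S,Y)$ and $(X',S',Y')$ be small separations with the same trace. Then $X\cap Y'$ and $X'\cap Y$ are proper subsets of $A$, and
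$$\Gamma(X\cap Y')\subseteq(S\setminus X')\cup(S'\cap X),\qquad \Gamma(X'\cap Y)\subseteq(S'\setminus X)\cup(S\cap X').$$
The sizes of these two neighborhoods add up to at most $|S|+|S'|\le2k-2\le b$. This has two consequences.

1. Each of $X\cap Y'$ and $X'\cap Y$ has fewer than $f$ nodes, by the minimality of $A$.
2. One of these two sets is empty. Otherwise the smaller neighborhood, which has at most $k-1$ nodes, would separate them in $H$.

For each trace $\tau$ of a small separation, fix one small separation $(X_\tau,S_\tau,Y_\tau)$ with that trace. Let $B$ be the set of nodes $v\in Y_\tau$ for which some small separation $(X_v,S_v,Y_v)$ of trace $\tau$ has $v\in X_v$.

By the first consequence, $X_v\cup S_v$ contains fewer than $f+k$ nodes of $B$. By the second, any distinct $v,w\in B$ satisfy $w\in X_v\cup S_v$ or $v\in X_w\cup S_w$. So $\binom{|B|}2\le|B|(f+k-1)$, which gives $|B|\le2(f+k)$. The same bound holds for the nodes of $X_\tau$ that can move to the $Y$ side. Call these two kinds of nodes, and the nodes of $S_\tau$, *exceptional*. Over all traces there are at most $3^b(4f+5k)$ exceptional nodes.

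Classify the other nodes of $A$ by their sides in the fixed separations. There are at most $2^{3^b}$ classes. No small separation puts two nodes of one class on opposite sides. By Menger's theorem, any two nonadjacent nodes of a class are therefore joined by $k$ internally disjoint paths in $H_A$, and hence in $H_P$. By $(*)$, each class has fewer than $k$ nodes. □

### 4.3 Choosing the root

We finish with a finite-type argument of the kind used for graphs with a bounded boundary (cf. [4]). For $s\in A$ and a trace $\tau$, let $\kappa_s(\tau)$ be the least order of a separation $(X,S,Y)$ of $H_A$ with trace $\tau$ and $s\in Y$. If there is no such separation of order less than $k$, put $\kappa_s(\tau)=k$.

There are at most $(k+1)^{3^b}$ possible functions $\kappa_s$. Since $|A|\ge f$, some $k$ nodes $s_1,\dots,s_k$ of $A$ have the same function. We claim that $A$ and $s=s_1$ satisfy (b).

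Let $G$ be $k$-inconnected to $s$ and have the same edges meeting $A$ as $H$. Suppose that $G$ has a separation $(X,S,Y)$ with $|S|<k$ and $X,Y\ne\emptyset$. Some $s_i$ lies outside $S$, and by symmetry we may assume that $s_i\in Y$. Also $X\not\subseteq A$, since otherwise $(X,S,Y)$ would be a separation of the $k$-connected graph $H$.

Restrict $(X,S,Y)$ to $H_A$. Since $\kappa_s=\kappa_{s_i}$, there is a separation of $H_A$ with the same trace and no larger order that has $s$ on its $Y$ side. Reassign the nodes of $A$ according to it. The result is a separation of $G$ of order less than $k$, with $s$ on one side and the nonempty set $X\setminus A$ on the other. This contradicts the assumption that $G$ is $k$-inconnected to $s$.

By Lemma 4.4, $|A\cup\Gamma(A)|$ is bounded in terms of $k$ and $\eta$. This proves Lemma 4.2, and with it Theorem 1.3.
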